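# The Price of an Unknown Covariance in Multi-Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayesian multi-bandit algorithms pool $N$ bandit instances through a Gaussian prior whose covariance is estimated from the data. Jiang and Zhu (2025) bound the regret of such algorithms when the covariance is known. We determine how much of the benefit of pooling survives when it is not.

Suppose that the instances happen to be identical, so that a learner who knows the covariance has regret $O(\log n)$ in $n$ rounds. For finite context sets on which optimal play does not identify every arm, we prove that any policy that is safe under all covariances has regret $\Omega(\min\{N,\log n\}\log n)$. We give an algorithm attaining this rate. For linearly independent contexts, including ordinary multi-armed bandits, we find the exact leading constant, which is determined by a Brownian optimal stopping problem. Pooling brings no first-order gain when $N=o(\log n)$, and the regret levels off at order $\log^2 n$ when $N\gg\log n$.

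We also treat a data-poor instance with $m$ expected arrivals, for two arms and fixed $N$. Reducing its exploration cost to a fraction $\kappa<1$ of the stand-alone cost forces worst-case Bayes regret $m^{2(1-\kappa)/N-o(1)}$, and this exponent is tight.

## 1 Introduction

In a contextual bandit, a learner observes a context, chooses an arm, and sees the reward of that arm alone. Arms that look inferior must still be tried, and on a fixed problem this exploration typically costs regret of order $\log n$ (Lai and Robbins, 1985). A learner who runs $N$ related bandits, such as the same treatments in $N$ hospitals, would like to pay this cost once rather than $N$ times.

Jiang and Zhu (2025) approach this problem by drawing the parameters of arm $k$ from a common Gaussian prior with covariance $\Sigma_k$. Their algorithms ebmUCB and ebmTS estimate $\Sigma_k$ as they run. Their regret analysis takes $\Sigma_k$ as known, and it attributes to the shared prior a cost that is logarithmic in $N$. This leaves open what can be guaranteed once the covariance must be learned.

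We study the case most favorable to pooling, in which the instances are identical but the learner has not been told so. Write $T=n/N$, and suppose that an arm looks worse than the best one by $\Delta$. A between-instance standard deviation as small as $\Delta/\sqrt{\log T}$ would make this arm optimal in roughly a $T^{-1/2}$ fraction of the instances. Overlooking those instances would cost about $N\sqrt T$. Excluding such a small variance with enough confidence takes order $\log^2T/\Delta^2$ pulls. Each instance supplies only one draw from the prior, so an efficient test must also involve order $\log T$ instances.

Our contributions are as follows.

- We prove a lower bound of order $\min\{N,\log n\}\log n$ on identical instances. It applies to every policy with a $\tilde O(\sqrt{Nn})$ guarantee that is uniform over covariances, whatever covariance estimator the policy uses (Theorem 2).
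- For linearly independent contexts we determine the exact constant, and we give an algorithm that comes arbitrarily close to it (Theorems 3 and 4).
- In the data-poor setting we find the exact polynomial cost of letting one instance rely on the exploration of the others (Theorem 5).

The table shows the exact result for $N=T^{o(1)}$, among policies whose Bayes regret per instance is $T^{o(1)}$ uniformly over covariances. Here $C$ is the Lai–Robbins constant of one instance. The quantities $\psi(\nu)\in(0,1)$ and $g\in(0.21,1]$ are defined in Section 4.

| Covariance | Number of instances | Optimal regret on identical instances |
|---|---|---|
| known | any | $C\log T$ (classical) |
| unknown | $N=o(\log T)$ | $N\,C\log T$ |
| unknown | $N\sim\nu\log T$ | $\psi(\nu)\,N\,C\log T$ |
| unknown | $N\gg\log T$ | $C\log^2T/(2g)$ |

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 constructs a test that certifies when pooling is safe, and Section 5 presents the algorithms. Section 6 states the regret bounds, and Section 7 concludes. All proofs are in the appendices.

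## 2 Related Works

Apart from Jiang and Zhu (2025), the closest work is that of Wang et al. (2021). For Bernoulli multi-task bandits with unknown dissimilarity, they show that a policy with polynomially sublinear regret on *every fixed collection* of tasks pays order $N\log T$, even if the tasks coincide. Cheung and Lyu (2024) prove a related impossibility for offline data of unknown bias. These arguments alter one task while holding the other data sources fixed. A Gaussian prior makes such an alteration improbable, and Theorem 4 shows that the $N\log T$ bound fails under that prior once $N\gg\log T$. Our results identify the bound that replaces it. Sessa et al. (2023) adapt to unknown task similarity at the coarser scale of square-root regret.

Kveton et al. (2021), Basu et al. (2021) and Hong et al. (2022) analyze Thompson sampling with an unknown Gaussian prior mean and a known covariance. Simchowitz et al. (2021), Bastani et al. (2022) and Peleg et al. (2022) also learn the covariance, from tasks that arrive one after another. They bound the loss relative to an algorithm that is given the prior. Adusumilli et al. (2026) study empirical Bayes estimation after adaptive experiments. To our knowledge, no earlier work determines the gap-dependent cost of an unknown covariance. Our $\log^2n$ rate occurs at fixed gaps, whereas that of Lai (1987) comes from averaging over small gaps.

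Our lower bounds build on the change-of-measure method of Lai and Robbins (1985) and Graves and Lai (1997). Here the difficult alternatives are mixtures whose variance shrinks with $n$, so the usual allocation problem becomes a stopping problem. The constant $g$ has the ratio form of an index of Gittins (1979). The spanning condition in Theorem 2 is the negation of a condition of the type used by Hao et al. (2020). Lemma 3 adapts an entropy argument familiar from Raz (1998) to stopped sequences. The estimate, verify and fall back structure of our algorithms follows Lattimore and Szepesvári (2017) and Dong and Ma (2023).

## 3 Problem Formulation

We use the model of Jiang and Zhu (2025) with unit noise variance. There are $N$ instances, $K\ge2$ arms and $n$ rounds. In round $t$, an instance $Z_t$ is drawn with probabilities $p_1,\dots,p_N$. Independently, a context $x_t$ is drawn from a distribution with finite support $\mathcal X\subset\mathbb R^d$. The learner sees both, pulls an arm $\pi_t$, and observes
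$$y_t=x_t^\top\beta_{\pi_t,Z_t}+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,1).$$
The parameters $\beta_{k,j}\sim\mathcal N(\beta_{k0},\Sigma_k)$ are independent. Write $\beta_0=(\beta_{k0})_k$ and $\Sigma=(\Sigma_k)_k$, and let $\mathcal S=\{\Sigma:0\preceq\Sigma_k\preceq I\text{ for all }k\}$. The instance-specific and total regrets are
$$R_{j,n}(\beta_0,\Sigma)=\mathbb E\sum_{t=1}^n\mathbb I(Z_t=j)\Big(\max_kx_t^\top\beta_{k,j}-x_t^\top\beta_{\pi_t,j}\Big),\qquad R_n=\sum_{j=1}^NR_{j,n}.$$
The expectation includes the draw of the $\beta_{k,j}$. In particular, $R_n(\beta_0,0)$ is the frequentist regret on $N$ identical instances.

We call $\beta_0$ *regular* if the $K$ means $x^\top\beta_{k0}$ are distinct for every $x\in\mathcal X$. Define
$$\Delta_{k,x}=\max_lx^\top\beta_{l0}-x^\top\beta_{k0},\qquad C(\beta_0)=\sum_{(k,x):\,\Delta_{k,x}>0}\frac2{\Delta_{k,x}}.$$
Limits are taken as $n\to\infty$, with $K$, the context distribution and a regular $\beta_0$ fixed. The number $N$ and the policy may depend on $n$.

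We consider two arrival patterns.

- **Data-balanced setting.** Here $p_j=1/N$, $T=n/N\to\infty$ and $N=T^{O(1)}$. Thus $\log T$ and $\log n$ have the same order. This is the default setting.
- **Data-poor setting.** Here $N\ge3$ is fixed, $p_1\le1/N$ and $p_2=\dots=p_N$. The first instance expects $m=np_1\ge n^{\Omega(1)}$ arrivals. In this setting we take $K=2$, $d=1$ and $x_t=1$.

A policy that always pools does well at $\Sigma=0$ and can have linear regret elsewhere. The following definition excludes it.

**Definition 1.** Let $L=L_n\to\infty$ with $L\le\log T$. A policy is *$L$-safe at $\beta_0$* if
$$\sup_{\Sigma\in\mathcal S}R_n(\beta_0,\Sigma)\le n\,e^{-(1-o(1))L}.$$

A bound of order $\sqrt{Nn}$ up to logarithms, which is the order stated by Jiang and Zhu, gives $L=\frac12\log T$ if it holds uniformly in $\Sigma$. Running UCB separately for each instance and context gives $L=\log T$ (Lemma 4). For fixed $n$ the regret is continuous in $\Sigma$, so restricting the supremum to positive definite matrices would change nothing.

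## 4 Estimation

### 4.1 Evidence against heterogeneity

Fix a context and an arm with apparent gap $\Delta$. Measure time in units of $u=2L/\Delta^2$ pulls. The centered cumulative reward of one instance, divided by $\sqrt u$, is then a sampled Brownian motion with some drift $\vartheta$. The arm is optimal for that instance when $\vartheta>\sqrt{2L}$.

If this process has value $y$ at time $w$, the likelihood ratio of the prior $\vartheta\sim\mathcal N(0,1/z)$ against $\vartheta=0$ is $e^{-\ell_z(w,y)}$, where
$$\ell_z(w,y)=\frac12\log\Big(1+\frac wz\Big)-\frac{y^2}{2(z+w)}.\tag{1}$$
A *stopping rule* is a bounded stopping time $W$ of a standard Brownian motion $B$, which may also use independent randomization. Itô's formula gives
$$\ell_z(W,B(W))=\frac12\int_0^W\frac{B(s)^2}{(z+s)^2}\,ds-\int_0^W\frac{B(s)}{z+s}\,dB(s).\tag{2}$$
The expected evidence from one instance is therefore
$$G_z(W):=\mathbb E\,\ell_z(W,B(W))=\frac12\,\mathbb E\int_0^W\frac{B(s)^2}{(z+s)^2}\,ds.$$
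It is nonnegative, convex and nonincreasing in $z$, and nondecreasing in $W$.

### 4.2 The optimal design

A *design* is a pair $(a,W)$, where $a\ge0$ and $W\ge a$ is a stopping rule. For $\nu\in[0,\infty)$, it is *$\nu$-feasible* if
$$a+z+\nu G_z(W)\ge1\qquad\text{for all }z>0.\tag{3}$$
The three terms measure, in units of $L$, three reasons to believe that the arm is suboptimal in a given instance. They come from that instance's own data, from the tail of the prior, and from the evidence that $\nu L$ instances provide against that prior. Define
$$\psi(\nu)=\inf\{\mathbb EW:(a,W)\text{ is }\nu\text{-feasible}\},\qquad g=\sup_{W:\,\mathbb EW>0}\frac{\mathbb E\int_0^WB(s)^2(1+s)^{-2}\,ds}{\mathbb EW}.$$
When $N/L\to\nu\in[0,\infty]$, the *effective number of instances* is
$$N_{\rm eff}=\begin{cases}\psi(\nu)N,&\nu<\infty,\\ L/(2g),&\nu=\infty.\end{cases}$$

Call a design *simple* if, for some $h>0$, the following hold:

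- $W$ has a finite support $\mathcal W\subset\{h,2h,\dots\}$.
- The rule looks at $B$ only at multiples of $h$.
- The pairs $(W,B(W))$ and $(W,-B(W))$ have the same law.

**Lemma 1.**

1. We have $0.21<g\le1$, and $G_z(W)\le g\,\mathbb EW/(2z)$ for every stopping rule.
2. We have $\psi(0)=1$, and $1/(2+2g\nu)\le\psi(\nu)<1$ for $0<\nu<\infty$.
3. Let $\varepsilon>0$. For each finite $\nu$ there is a simple $\nu$-feasible design with $\mathbb EW\le(1+\varepsilon)\psi(\nu)$. There are also $\nu_0\in(0,\infty)$ and a simple $\nu_0$-feasible design with $a=0$ and $\nu_0\mathbb EW\le(1+\varepsilon)/(2g)$.

### 4.3 A test and its error bound

Fix a context $x$ and write $\mu_{k,j}=x^\top\beta_{k,j}$. Fix a simple design, and call instances $1,\dots,M$ the *pilots*. Put $\eta=M^{-1/8}$ and
$$e_{r,w}=\mathbb E\big[B(W)^r\,\mathbb I(W=w)\big].$$

**Test$(k,c,\delta)$.** Set $u=h^{-1}\lceil2hL/\delta^2\rceil$. In each pilot $i$, pull arm $k$ in blocks of $hu$ pulls, obtaining fresh rewards $y_{i,1},y_{i,2},\dots$. Apply the stopping rule to the process
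$$s\mapsto u^{-1/2}\sum_{l\le su}(y_{i,l}-c).$$
Let $W_i$ be the stopping time and $Y_i$ the final value. Accept if
$$\max_{i\le M}|Y_i|\le M^{1/4}\quad\text{and}\quad\Big|\frac1M\sum_{i\le M}Y_i^r\,\mathbb I(W_i=w)-e_{r,w}\Big|\le\eta\quad\text{for all }r\in\{0,1,2\},\ w\in\mathcal W.\tag{4}$$

**Theorem 1.** Suppose that $M\to\infty$, $M/L\to\nu_0<\infty$, and the design is simple and $\nu_0$-feasible. Suppose also that $M=N$ or $a=0$. If $\mu_{k,1},\dots,\mu_{k,N}$ are i.i.d. Gaussian, then for every $j\le N$,
$$\mathbb P\big(\text{Test}(k,c,\delta)\text{ accepts and }\mu_{k,j}>c+\delta\big)\le e^{-(1-o(1))L}.$$
The bound is uniform in $j$, $c\in\mathbb R$, $\delta>0$, and the mean and variance of the Gaussian, including variance zero.

Theorem 1 gives a confidence bound for each instance without knowledge of the covariance. When $a=0$, it covers instances in which the arm has never been pulled. The proof, in Appendix A, bounds the likelihood ratio of every Gaussian prior on the event (4).

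## 5 Algorithms

For the data-balanced setting, let $L=\gamma\log T$ with a fixed $\gamma\in(0,1]$. Suppose that $N\to\infty$ and $N/L\to\nu$, and fix $\varepsilon>0$.

If $\nu<\infty$, take the first design in Lemma 1(3), with $\nu_0=\nu$ and $M=N$. If $\nu=\infty$, take the second design, with $M=\lceil\nu_0L\rceil$. In both cases Theorem 1 applies, and
$$M\,\mathbb EW\le(1+\varepsilon+o(1))N_{\rm eff}.\tag{5}$$

**Algorithm 1 (data-balanced).** Run a separate copy for each context. Make up to $\lceil L\rceil$ attempts, each with fresh rewards. An attempt has three steps.

1. Pull each arm $\lceil\sqrt M\,L\rceil$ times, in whichever instances arrive. Round each sample mean to the nearest point $\hat\mu_k$ of $L^{-1}\mathbb Z\cap[-L,L]$. The attempt fails if the largest value is tied. Otherwise, let $\hat k$ be the leader, $\hat\Delta_k=\hat\mu_{\hat k}-\hat\mu_k$ and $\hat\Delta=\min_{k\ne\hat k}\hat\Delta_k$.
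2. Pull $\hat k$ until every instance has $\lceil L^5\rceil$ new rewards. The attempt fails if, in some instance, the first $\lceil L^5\rceil$ of them average less than $\hat\mu_{\hat k}-\eta\hat\Delta$.
3. For each $k\ne\hat k$, run Test$(k,\hat\mu_k,(1-2\eta)\hat\Delta_k)$. Pull $\hat k$ on arrivals that the test does not need. The attempt fails if some test rejects.

After the first successful attempt, commit to $\hat k$ in all instances. If every attempt fails, run UCB separately in each instance.

For the data-poor setting, fix $\kappa\in[0,1)$ and put
$$s=\lceil m^{2(1-\kappa)/N}\rceil,\qquad\rho=s^{-1/2}\log n,\qquad\zeta=(\log m)^{-1/8}.$$

**Algorithm 2 (data-poor).**

1. Instances $2,\dots,N$ alternate between the arms until all of them have $s$ rewards from each arm. Afterwards they run UCB separately. During the alternation, instance 1 pulls the arm with the larger current sample mean in instance 2, choosing arbitrarily until both means are defined.
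2. Let $\hat\mu_{k,j}$ be the average of the first $s$ rewards of arm $k$ in instance $j$. Let $\hat k$ and $\hat\Delta$ be the resulting leader and gap in instance 2. Check that $\hat\Delta\ge1/2$, and that $|\hat\mu_{k,j}-\hat\mu_{k,2}|\le\rho$ for both arms and all $j\ge3$.
3. Instance 1 pulls the leader $\lceil\log^2n\rceil$ times and the other arm $\lceil2\kappa\hat\Delta^{-2}\log m+\sqrt{\log m}\,\rceil$ times. Check that the new average of each arm $k$ is within $\zeta$ of $\hat\mu_{k,2}$.

Instance 1 switches to UCB as soon as a check fails. If both checks pass, it commits to $\hat k$.

## 6 Regret Analysis

### 6.1 Data-balanced setting

Let $\mathcal X_k$ be the set of contexts at which arm $k$ is optimal under $\beta_0$.

**Theorem 2.** Suppose that, for some arm $k$, some context lies outside the span of $\mathcal X_k$. There is $c>0$, depending only on $\beta_0$ and $\mathcal X$, such that every policy that is $L$-safe at $\beta_0$ satisfies
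$$R_n(\beta_0,0)\ge c\,L\min\{N,L\}$$
for all large $n$.

**Theorem 3.** Suppose that the vectors in $\mathcal X$ are linearly independent and $N/L\to\nu\in[0,\infty]$. Every policy that is $L$-safe at $\beta_0$ satisfies
$$R_n(\beta_0,0)\ge(1-o(1))\,N_{\rm eff}\,C(\beta_0)\,L.$$

**Theorem 4.** Let $\mathcal X$ be any finite set, and let $L=\gamma\log T$ with $\gamma\in(0,1]$. Suppose that $N\to\infty$ and $N/L\to\nu\in[0,\infty]$. At every regular $\beta_0$, Algorithm 1 is $L$-safe and satisfies
$$R_n(\beta_0,0)\le(1+\varepsilon+o(1))\,N_{\rm eff}\,C(\beta_0)\,L.$$

For bounded $N$, separate UCB matches the order in Theorem 2, and it matches the constant in Theorem 3 when $L=\log T$. For $N\gg\log T$, Theorems 3 and 4 identify the optimal regret as
$$\frac{\gamma^2\log^2T}{g}\sum_{(k,x):\,\Delta_{k,x}>0}\frac1{\Delta_{k,x}}.$$

A learner who is told $\Sigma$ can pool when $\Sigma=0$ and run separate UCB otherwise. That learner is safe, and its regret at $\Sigma=0$ is at most $(1+o(1))C(\beta_0)\log n$. Our lower bounds hold even if $\beta_0$ is revealed, so the additional cost is due to the covariance alone. The covariances used in the proof have rank one, and they are diagonal for one-hot contexts. Assuming low rank or sparsity therefore does not remove the cost.

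A policy that matches the known-covariance rate must have almost linear regret under some other covariance.

**Corollary 1.** Assume the spanning condition of Theorem 2 and $N\ge\sqrt{\log T}$. If $R_n(\beta_0,0)=O(\log n)$, then
$$\sup_{\Sigma\in\mathcal S}R_n(\beta_0,\Sigma)\ge n\exp\big(-O(\sqrt{\log n})\big).$$

The lower bounds are proved in three steps. We first embed the rewards of each instance in a Brownian motion. A change of measure then shows that a safe policy satisfies a pathwise version of (3) with high probability. Finally, an entropy argument converts the interacting sampling decisions of the $N$ instances into one stopping rule.

### 6.2 Data-poor setting

Let $\mathcal B$ be the set of $\beta_0\in[-2,2]^2$ whose gap $\Delta=|\beta_{10}-\beta_{20}|$ is at least one. On its own, instance 1 would pay the Lai–Robbins cost $2\log m/\Delta$. We say that a policy has *share* $\kappa$ if
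$$R_{1,n}(\beta_0,0)\le(\kappa+o(1))\frac{2\log m}\Delta\qquad\text{uniformly over }\beta_0\in\mathcal B.$$

**Theorem 5.** Let $\kappa\in[0,1)$. For a policy with share $\kappa$, put $A=\max\{1,\sup_{\beta_0\in\mathcal B}R_n(\beta_0,0)\}$. Then
$$\sup_{\beta_0\in\mathcal B,\,\Sigma\in\mathcal S}R_{1,n}(\beta_0,\Sigma)\ge m^{1-\kappa-o(1)}A^{-(N-2)/2}.\tag{6}$$
Consequently,
$$\sup_{\beta_0\in\mathcal B,\,\Sigma\in\mathcal S}R_n(\beta_0,\Sigma)\ge m^{2(1-\kappa)/N-o(1)}.$$
Algorithm 2 has share $\kappa$, and its regret is at most $m^{2(1-\kappa)/N+o(1)}$ uniformly over $\mathcal B\times\mathcal S$.

With a known covariance, share zero is compatible with worst-case regret $O(\log^2n)$. When $\Sigma=0$, instance 2 alternates for $\lceil\log^2n\rceil$ arrivals, and all other pulls follow its sample means. When $\Sigma\neq0$, the instances run UCB separately. With an unknown covariance, Theorem 5 shows that any fixed discount for the data-poor instance makes the worst-case regret polynomial.

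## 7 Conclusion

We have determined how much exploration can be shared among identical bandit instances when the prior covariance is unknown. Under the conditions of Theorem 2, a safe learner pays the single-instance cost order $\min\{N,\log n\}$ times. With a fixed number of instances, sparing a data-poor instance part of its exploration has a polynomial cost. These limits apply to every policy, and hence to every choice of covariance estimator and tuning parameters in ebmUCB and ebmTS.

The results have several limitations. The exact constant is established at $\Sigma=0$ and for linearly independent contexts, and we have no closed form for $g$ or $\psi$. Theorems 2 and 3 need safety to be uniform in $\Sigma$, because the difficult covariances have size of order $1/L$. Finally, our algorithms are designed to show asymptotic attainability and have large lower-order terms. A practical policy with the same constant remains to be found.

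## Appendix A. Proof of Theorem 1

Put $\vartheta_i=\sqrt u(\mu_{k,i}-c)$. Given $\vartheta_i$, pilot $i$ observes a Brownian motion with drift $\vartheta_i$ at multiples of $h$. The drifts are i.i.d. $\mathcal N(\theta,1/z)$ for some $\theta\in\mathbb R$ and $z\in(0,\infty]$. Since $u\delta^2\ge2L$, the inequality $\mu_{k,j}>c+\delta$ implies $\vartheta_j>\sqrt{2L}$.

The acceptance probability is continuous in the drifts. By Fatou's lemma, it therefore suffices to prove a bound that is uniform over finite $z$. All error terms below are uniform in $\theta$ and $z$. If $j>M$, put $W_j=Y_j=0$. By hypothesis, $W_j\ge a$ in either case.

Let $\mathbb E_0$ denote expectation with all drifts zero. Then
$$\mathbb P(\text{accept},\ \vartheta_j>\sqrt{2L})=\mathbb E_0\Big[\mathbb I(\text{accept})\,F_j\prod_{i\le M,\,i\ne j}\Lambda_i\Big].\tag{7}$$
Here $\Lambda_i=\int e^{\vartheta Y_i-\vartheta^2W_i/2}\,\mathcal N(\theta,1/z)(d\vartheta)$, and $F_j$ is the corresponding integral for instance $j$ over $\vartheta>\sqrt{2L}$. We bound these factors on the event (4).

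**Instance $j$.** If $j\le M$, then $Y_j/W_j\le M^{1/4}/h\le\sqrt{2L}$ for large $n$. The function $\vartheta Y_j-\vartheta^2W_j/2$ is therefore nonincreasing on $[\sqrt{2L},\infty)$. This also holds if $j>M$. A Gaussian tail bound gives
$$\log F_j\le\sqrt{2L}\,M^{1/4}-aL-\frac z2(\sqrt{2L}-\theta)_+^2,\tag{8}$$
and the first term is $o(L)$.

**The other pilots.** Completing the square gives
$$\log\Lambda_i=-\ell_z(W_i,Y_i)+\frac z{z+W_i}\Big(\theta Y_i-\frac{\theta^2W_i}2\Big).$$
Let $U_{r,w}=\sum_{i\le M,\,i\ne j}Y_i^r\,\mathbb I(W_i=w)$. Omitting $j$ changes each sum by at most $\sqrt M$, so (4) gives $U_{r,w}=M(e_{r,w}+o(1))$. For $w\in\mathcal W$ we have $e_{0,w}>0$ and $z+w\ge h$. Hence
$$\sum_{i\ne j}\ell_z(W_i,Y_i)=\sum_w\Big[\frac{U_{0,w}}2\log\Big(1+\frac wz\Big)-\frac{U_{2,w}}{2(z+w)}\Big]\ge(1-o(1))MG_z(W)-o(M).\tag{9}$$

By symmetry $e_{1,w}=0$, so $U_{1,w}^2/(wU_{0,w})=o(M)$. Put $z'=\min\{z,1\}$. We have
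$$\theta U_{1,w}\le\frac{U_{1,w}^2}{wU_{0,w}}+\frac{\theta^2wU_{0,w}}4,\qquad\frac{zw}{z+w}\ge\frac{z'h}{1+h},\qquad\sum_wU_{0,w}\ge\frac M2.$$
With $c_0=h/(8+8h)$, these inequalities give
$$\sum_w\frac z{z+w}\Big(\theta U_{1,w}-\frac{\theta^2wU_{0,w}}2\Big)\le o(M)-c_0Mz'\theta^2.\tag{10}$$

**Combining the bounds.** For every $\theta$,
$$c_0M\theta^2+\frac12(\sqrt{2L}-\theta)_+^2\ge\frac{2c_0M}{1+2c_0M}\,L=(1-o(1))L.$$
By (8)–(10) and $M/L\to\nu_0$, the logarithm of $F_j\prod_{i\neq j}\Lambda_i$ on the event (4) is at most
$$-(1-o(1))\,L\,\big(a+z'+\nu_0G_z(W)\big)+o(L).$$
The last parenthesis is at least one. For $z\le1$ this is (3), and for $z>1$ it holds because $z'=1$. Substituting into (7) completes the proof. ∎

## Appendix B. Proof of Theorem 2

If Theorem 2 or Theorem 3 failed, then along a subsequence we would have
$$R_n(\beta_0,0)=O(L\min\{N,L\}).\tag{11}$$
We therefore assume (11) in this appendix and the next.

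**The alternatives.** Choose an arm $k$, a context $x^\circ$ and a vector $v$ such that $v^\top x^\circ=1$ and $v^\top x=0$ for all $x\in\mathcal X_k$. Put $\Delta=\Delta_{k,x^\circ}>0$ and $u=2L/\Delta^2$.

Let $\mathbb P_0$ be the law under $\Sigma=0$. For fixed $z>0$, let $\mathbb P_z$ be the law when $\Sigma_k=vv^\top/(uz)$ and all other covariances vanish. This covariance lies in $\mathcal S$ for large $n$. Under $\mathbb P_z$,
$$\beta_{k,j}=\beta_{k0}+\vartheta_jv/\sqrt u,\qquad\vartheta_j\sim\mathcal N(0,1/z)\text{ independently}.$$

**Brownian embedding.** Put $b_t=v^\top x_t/\sqrt u$, and call a pull of arm $k$ *informative* if $b_t\ne0$. Give each instance $j$ an independent Brownian motion $B_j$, with drift $\vartheta_j$ under $\mathbb P_z$ and no drift under $\mathbb P_0$. At an informative pull in instance $j$, generate $b_t(y_t-x_t^\top\beta_{k0})$ as the increment of $B_j$ over its next unused interval of length $b_t^2$. This produces the correct reward law. We include the whole Brownian segment in the trajectory, although the policy sees only the reward.

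Let $W_j$ be the total length used in instance $j$, and let $Y_j=B_j(W_j)$. Given all randomness other than $B_j$, the event $\{W_j\le s\}$ is determined by $B_j$ on $[0,s]$. Indeed, one can run the policy until it first requests a segment extending beyond $s$. Thus $W_j$ is a stopping rule for $B_j$ under $\mathbb P_0$.

Given the drifts, the likelihood ratio of the trajectory with respect to $\mathbb P_0$ is $\prod_je^{\vartheta_jY_j-\vartheta_j^2W_j/2}$. Define
$$W_{\min}=\min_jW_j,\qquad S=\mathbb E_0\sum_jW_j,\qquad V_{j,z}=\frac12\int_0^{W_j}\frac{B_j(s)^2}{(z+s)^2}\,ds,\qquad V_z=\sum_jV_{j,z}.$$

Let $Q$ be the number of informative pulls, and let $\Delta_{\min}$ be the smallest positive gap. Under $\mathbb P_0$ every informative pull is suboptimal, so
$$R_n(\beta_0,0)\ge\Delta_{\min}\mathbb E_0Q\ge\frac{\Delta_{\min}\,uS}{\max_x(v^\top x)^2}.\tag{12}$$
By (11), $\mathbb E_0Q=O(L^2)$ and $S=O(\min\{N,L\})$. Lemma 1(1) gives
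$$\mathbb E_0V_z\le\frac{gS}{2z}.\tag{13}$$

**Lemma 2.** For an $L$-safe policy satisfying (11), and for all fixed $z,\varepsilon>0$,
$$\mathbb P_0\big(W_{\min}+z+V_z/L\le1-\varepsilon\big)\to0.$$

*Proof.* Put $\ell=\sum_j\ell_z(W_j,Y_j)$, and let $2c_1$ be the probability of $x^\circ$. Each of the following events has $\mathbb P_0$-probability tending to one.

(a) $Q\le L^3$. This follows from Markov's inequality.

(b) $\ell\le V_z+L^{3/4}$. By (2), $V_z-\ell$ is a sum of stochastic integrals over successive fresh segments. These are martingale differences, and their total variance is $2\mathbb E_0V_z=O(L)$. Chebyshev's inequality applies.

(c) $|Y_j|\le L^{1/4}(z+W_j)$ for all $j$. The event $\{W_j>0\}$ is independent of $B_j$. The probability that $|B_j(s)|$ ever exceeds $L^{1/4}(z+s)$ is at most $2e^{-2z\sqrt L}$. Hence (c) fails with probability at most $2e^{-2z\sqrt L}\,\mathbb E_0Q$.

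(d) Every instance receives $x^\circ$ at least $c_1T+L^3$ times. This follows from a Chernoff bound, since $L\le\log T$ and $N=T^{O(1)}$.

Let $E$ be the intersection of (a)–(d) with the event in the lemma, and let $E_j=E\cap\{W_j=W_{\min}\}$. By (a), at least $\max\{1,N-L^3\}\ge N/(2L^3)$ instances attain the minimum. Thus
$$\sum_j\mathbb P_0(E_j)\ge\frac N{2L^3}\,\mathbb P_0(E).\tag{14}$$

Let $I=[\sqrt{2L}+1,\sqrt{2L}+2]$. Integrating the likelihood ratio over the drifts gives
$$\mathbb P_z(E_j,\ \vartheta_j\in I)=\mathbb E_0\big[\mathbb I(E_j)\,e^{-\ell}\,\Pi_j(I)\big],\qquad\Pi_j=\mathcal N\Big(\frac{Y_j}{z+W_j},\frac1{z+W_j}\Big).$$
On $E_j$ we have $z\le z+W_j\le1$. Together with (c), this yields
$$\Pi_j(I)\ge\sqrt{\frac z{2\pi}}\exp\Big(-\frac{z+W_j}2\big(\sqrt{2L}+2+L^{1/4}\big)^2\Big)\ge e^{-(z+W_{\min})L-O(L^{3/4})}.$$
By (b) and the definition of $E$, it follows that $e^{-\ell}\Pi_j(I)\ge e^{-(1-\varepsilon)L-O(L^{3/4})}$ on $E_j$.

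If $\vartheta_j\in I$, then arm $k$ beats every other arm at $x^\circ$ in instance $j$ by at least $u^{-1/2}$. On $E_j$, by (a) and (d), that instance pulls another arm at $x^\circ$ at least $c_1T$ times. By (14), the regret under $\mathbb P_z$ is therefore at least
$$c_1Tu^{-1/2}\sum_j\mathbb P_z(E_j,\ \vartheta_j\in I)\ge n\,e^{-(1-\varepsilon)L-O(L^{3/4})}\,\mathbb P_0(E).$$
Safety forces $\mathbb P_0(E)\to0$. ∎

**Proof of Theorem 2.** Apply Lemma 2 with $z=1/2$ and arbitrarily small $\varepsilon$. Both $W_{\min}$ and $V_{1/2}$ are nonnegative, and $\mathbb E_0W_{\min}\le S/N$. Taking expectations and using (13), we obtain
$$S\Big(\frac1N+\frac gL\Big)\ge\frac12-o(1).\tag{15}$$
Since $g\le1$, this gives $S\ge(1/4-o(1))\min\{N,L\}$. The theorem follows from (12). ∎

**Proof of Corollary 1.** If the conclusion failed, then along a subsequence the policy would be $L$-safe for some $L\le\log T$ with $L/\sqrt{\log T}\to\infty$. Theorem 2 would give $R_n(\beta_0,0)/\log T\to\infty$ along that subsequence, a contradiction. ∎

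## Appendix C. Proof of Theorem 3

Fix a pair $(k,x^\circ)$ with positive gap $\Delta$. By linear independence, we can choose $v$ with $v^\top x^\circ=1$ and $v^\top x=0$ at every other context. The informative pulls are now exactly the pulls of $k$ at $x^\circ$, and each uses a segment of length $1/u$. Their contribution to $R_n(\beta_0,0)$ is $\Delta uS=2LS/\Delta$. Summing over pairs, it suffices to prove
$$S\ge(1-o(1))N_{\rm eff}.\tag{16}$$

We will condition on the approximate value of $W_{\min}$. The following lemma shows that, after this conditioning, a typical instance still resembles a stopped Brownian motion.

**Lemma 3.** Let $E$ be an event of the trajectory with $\mathbb P_0(E)\ge q>0$, on which $W_{\min}\ge a$. Put $\mathbb P'=\mathbb P_0(\cdot\mid E)$, and let $J$ be an independent uniform instance. There is a stopping rule $\tilde W\ge a$ such that the law of $B$ stopped at $\tilde W$ is within total variation distance $\sqrt{\log(1/q)/(2N)}$ of the $\mathbb P'$-law of $B_J$ stopped at $W_J$.

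*Proof.* Let $\xi_{j,1},\dots,\xi_{j,Q_j}$ be the segments used in instance $j$, each shifted to start at zero. Let $P_j'$ be the law of this stopped sequence under $\mathbb P'$, and let $\omega$ be the law of a standard Brownian segment.

Define $\tilde P_j$ by drawing segments independently from $\omega$ and stopping after $l$ segments with probability
$$\mathbb P'(Q_j=l\mid Q_j\ge l,\ \xi_{j,1},\dots,\xi_{j,l}).$$
Choose versions of these probabilities that equal zero for $l<au$ and one for $l=n$. This defines a stopping rule that is at least $a$.

The laws $P_j'$ and $\tilde P_j$ have the same stopping probabilities. Let $\omega_{j,l}$ be the $\mathbb P'$-law of $\xi_{j,l+1}$ given $Q_j>l$ and the preceding segments of instance $j$. The chain rule gives
$$\mathrm{KL}(P_j'\|\tilde P_j)=\sum_l\mathbb E'\big[\mathbb I(Q_j>l)\,\mathrm{KL}(\omega_{j,l}\|\omega)\big].$$

By convexity, each term can only increase if we condition on the entire trajectory up to the choice of that pull. Under $\mathbb P_0$, the segment has law $\omega$ given this history. After this replacement, the terms for all $j$ and $l$ form part of the chain-rule expansion of $\mathrm{KL}(\mathbb P'\|\mathbb P_0)$, whose other terms are nonnegative. Hence
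$$\sum_j\mathrm{KL}(P_j'\|\tilde P_j)\le\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le\log(1/q).$$
Let $\tilde W$ follow the rule of a uniformly chosen instance. Pinsker's and Jensen's inequalities give the claim. ∎

**Proof of Theorem 3.** If $\nu=\infty$, then (16) follows from (15).

If $\nu=0$, then (13) gives $\mathbb E_0V_z=O(N)=o(L)$. By Lemma 2, $W_{\min}\ge1-z-2\varepsilon$ with probability tending to one, for all fixed $z,\varepsilon>0$. Hence $S\ge(1-o(1))N$, which is (16).

Now let $0<\nu<\infty$. Pass to a subsequence on which $S/N\to\bar w$. We must show that $\psi(\nu)\le\bar w$. Fix $\varepsilon>0$ with $1/\varepsilon$ an integer, and let $\mathcal Z=\{\varepsilon,2\varepsilon,\dots,1\}$.

*Conditioning.* Consider the event
$$\sum_jW_j\le(\bar w+\varepsilon)N,\qquad W_{\min}+z+V_z/L\ge1-\varepsilon\quad\text{for all }z\in\mathcal Z.$$
By Markov's inequality and Lemma 2, its probability is at least $\varepsilon/(\bar w+\varepsilon)-o(1)$. On this event, $W_{\min}\le\bar w+\varepsilon$. Along a further subsequence there are therefore constants $a\ge0$ and $q>0$ such that its intersection $E$ with $\{a\le W_{\min}<a+\varepsilon\}$ has probability at least $q$. In the notation of Lemma 3,
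$$\mathbb E'W_J\le\bar w+\varepsilon,\qquad a+z+\frac NL\,\mathbb E'V_{J,z}\ge1-2\varepsilon\quad(z\in\mathcal Z).\tag{17}$$

*Truncation.* For constants $H>a$ and $D>0$, define a bounded function of the stopped path by
$$f_z=\min\Big\{D,\ \frac12\int_0^{W_J\wedge H}\frac{B_J(s)^2}{(z+s)^2}\,ds\Big\}.$$
The Cauchy–Schwarz inequality and $\mathbb EB(s)^4=3s^2$ give, for $z\in\mathcal Z$,
$$\mathbb E_0[V_{J,z}-f_z]\le\sqrt{\frac{3S}{4NH}}+\mathbb E\Big(\frac1{2\varepsilon^2}\int_0^HB(s)^2\,ds-D\Big)_+.$$
Choose $H$ and then $D$, independently of $n$, so that the right side is at most $q\varepsilon/(2\nu)$. Since $V_{J,z}\ge f_z$ and $\mathbb P'\le\mathbb P_0/q$, we obtain $\mathbb E'[V_{J,z}-f_z]\le\varepsilon/(2\nu)$.

*A feasible design.* Take $\tilde W$ from Lemma 3 and put $W=\tilde W\wedge H\ge a$. The total variation distance in that lemma tends to zero, and both $f_z$ and $W_J\wedge H$ are bounded. For large $n$, (17) therefore gives
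$$\mathbb EW\le\bar w+2\varepsilon,\qquad a+z+\nu G_z(W)\ge1-3\varepsilon\quad(z\in\mathcal Z).$$

For $z\in(0,1]$, round up to the next point of $\mathcal Z$. Since $G_z$ is nonincreasing, this gives $a+z+\nu G_z(W)\ge1-4\varepsilon$. The same inequality is immediate for $z>1$. Thus $(a+4\varepsilon,W+4\varepsilon)$ is $\nu$-feasible, and $\psi(\nu)\le\bar w+6\varepsilon$. Letting $\varepsilon\to0$ proves (16). ∎

## Appendix D. Proof of Theorem 4

It suffices to analyze the copy for one context. Recall that $M\to\infty$, $M=O(L)$ and $\log n=O(L)$. We call a probability *negligible* if it is $n^{-\omega(1)}$.

**Safety.** All bounds in this part are uniform over $\Sigma\in\mathcal S$.

Whenever Step 3 is reached, $\hat\Delta_k\ge1/L$, so a test needs $O(L^3)$ pulls per pilot. The expected time until every instance has seen the context $O(L^5)$ more times is $O(NL^5)$. Given the parameters, all attempts together therefore last $O(NL^6)$ rounds in expectation. Since $\mathbb E\max_{k,j}|\mu_{k,j}|=O(\sqrt L)$, they cost $O(NL^7)$. By Lemma 4, the fallback to UCB costs $O(NL^2)$. Both costs are at most $ne^{-(1-o(1))L}$, because $L\le\log T$.

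Suppose that the algorithm commits to an arm $\hat k$ that is suboptimal in instance $j$. Then one of the following events occurs in the successful attempt.

- Step 2 passes although $\mu_{\hat k,j}<\hat\mu_{\hat k}-2\eta\hat\Delta$. In each attempt, this has probability at most $\exp(-L^5\eta^2/(2L^2))\le e^{-L^2}$ for large $n$.
- For some $k\ne\hat k$, the test accepts although $\mu_{k,j}>\hat\mu_{\hat k}-2\eta\hat\Delta\ge\hat\mu_k+(1-2\eta)\hat\Delta_k$.

The inputs of the test depend on earlier data, so we treat the second event by a union bound. Reserve independent noise and randomization in advance for each attempt, arm and pilot. This defines the outcome of the test for every fixed input $(c,\delta)$, whether or not that input is used. Theorem 1 applies to each fixed input. There are $O(L^4)$ possible inputs, $K$ arms and $\lceil L\rceil$ attempts. The probability of a wrong commitment for instance $j$ is therefore at most $e^{-(1-o(1))L}$.

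The largest gap $\Gamma_j$ in instance $j$ satisfies $\mathbb E[\Gamma_j\mathbb I(\Gamma_j>L)]\le e^{-\Omega(L^2)}$. Conditionally on the parameters and the past, that instance expects at most $T$ further arrivals after commitment. Wrong commitments thus cost at most $ne^{-(1-o(1))L}$ in total. This proves safety.

**Regret at $\Sigma=0$.** Write $\mu_k$ and $\Delta_k$ for the common means and gaps. We may let the attempts run to completion even beyond round $n$, since this only adds regret.

Step 1 costs $O(\sqrt M\,L)=o(ML)$. Since $\sqrt M\,L\eta^2=M^{1/4}L$, all its estimates satisfy $|\hat\mu_k-\mu_k|\le\eta$ except with negligible probability. On this event the leader is correct. Step 2 and any commitment then cost nothing, and the test of arm $k$ uses $u=(2+o(1))L/\Delta_k^2$.

More precisely, $\hat\mu_k-\mu_k=O_p(M^{-1/4}L^{-1/2})$, including the rounding error. Step 2 therefore passes with probability $1-o(1)$, by a Gaussian tail bound and a union bound over instances.

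Conditionally on Step 1, the pilots in the test of arm $k$ are independent and have the common drift $\theta=\sqrt u(\mu_k-\hat\mu_k)=O_p(M^{-1/4})$. For $|\theta|\le1$,
$$\mathbb E_\theta\big[Y_i^r\,\mathbb I(W_i=w)\big]=\mathbb E\big[B(w)^r\,\mathbb I(W=w)\,e^{\theta B(w)-\theta^2w/2}\big]=e_{r,w}+O(|\theta|).$$
The sampling errors in (4) are $O_p(M^{-1/2})$, and the $Y_i$ have Gaussian tails. Since $M^{-1/4}=o(\eta)$, each test accepts with probability $1-o(1)$. The same identity with $r=0$, together with boundedness of $W$, shows that a pilot's expected stopping time is $\mathbb EW+o(1)$.

An attempt therefore succeeds with probability $1-o(1)$, and its expected cost is at most
$$(1+o(1))\,M\,\mathbb EW\sum_{k:\,\Delta_k>0}\frac{2L}{\Delta_k}.$$
At $\Sigma=0$ these statements hold conditionally on all earlier attempts. The expected number of attempts is thus $1+o(1)$, and the probability that all $\lceil L\rceil$ attempts fail is negligible. Summing over contexts and applying (5) completes the proof. ∎

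## Appendix E. Proof of Theorem 5

**Lower bound.** Fix $\varepsilon\in(0,1)$. Let arm 2 have mean zero in every instance, and draw the means of arm 1 from $\mathcal N(-1,1)$. Consider the event
$$\beta_{1,1}\in[\varepsilon,2\varepsilon],\qquad\beta_{1,2}\in[-2,-1],\qquad|\beta_{1,j}-\beta_{1,2}|\le A^{-1/2}\quad(3\le j\le N).$$
Its prior probability is at least $c_N\varepsilon A^{-(N-2)/2}$, where $c_N>0$ depends only on $N$.

Fix $\beta$ in this event and put $\Delta=-\beta_{1,2}$. Let $\mathbb P_\beta$ be the law of the trajectory under $\beta$. Let $\mathbb P_\Delta$ be its law when every instance has means $(-\Delta,0)$.

Under $\mathbb P_\Delta$, the expected number of pulls of arm 1 is at most $A$ in total. In instance 1 it is at most $(2\kappa+o(1))\Delta^{-2}\log m$. Lemma 6 gives
$$\mathrm{KL}(\mathbb P_\Delta\|\mathbb P_\beta)\le\tfrac12+(\kappa+o(1))(1+2\varepsilon)^2\log m.$$

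Let $E$ be the event that instance 1 pulls arm 2 at least $m/2$ times. Concentration of the number of arrivals and Markov's inequality give $\mathbb P_\Delta(E)=1-o(1)$, uniformly in $\Delta$. By Lemma 6,
$$\mathbb P_\beta(E)\ge m^{-\kappa(1+2\varepsilon)^2-o(1)}.$$
On $E$, instance 1 has regret at least $\varepsilon m/2$ under $\beta$. Integrating over the prior event and then letting $\varepsilon\to0$ proves (6).

Let $\bar A=\max\{1,\sup_{\mathcal B\times\mathcal S}R_n\}$. Since $\bar A\ge A$, inequality (6) gives $\bar A^{N/2}\ge m^{1-\kappa-o(1)}$. As $\kappa<1$, this proves the second lower bound.

**The share of Algorithm 2.** Suppose that $\Sigma=0$. Between successive arrivals at instance 2, instance 1 expects $p_1/p_2\le1$ arrivals. After $i$ arrivals in Step 1, the leader in instance 2 is wrong with probability at most $e^{-\lfloor i/2\rfloor/4}$. Step 1 therefore costs instance 1 only $O(1)$.

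Except with negligible probability, the check in Step 2 passes, the leader is correct, and $\hat\Delta=\Delta+O(\rho)$. Note that $\rho\to0$. Step 3 then costs $(2\kappa+o(1))\log m/\Delta$. Its check fails with probability $o(1)$, since $\zeta^2\sqrt{\log m}\to\infty$. In that case UCB costs $O(\log n)=O(\log m)$. All these estimates are uniform over $\mathcal B$, so the algorithm has share $\kappa$.

**Worst-case regret of Algorithm 2.** Step 1 costs $O(s)$. Step 3 and all runs of UCB cost $O(\log^2n)$, by Lemma 4. It remains to bound the probability that instance 1 commits to $\hat k$ although the other arm $k$ is better.

Except with negligible probability, $\hat\mu_{k,2}$ is within $\rho$ of $\beta_{k,2}$, and the leader's average in Step 3 is within $\zeta$ of $\beta_{\hat k,1}$. A wrong commitment then implies, for large $n$,
$$\beta_{k,1}>\beta_{\hat k,1}\ge\hat\mu_{k,2}+\hat\Delta-2\zeta\ge\beta_{k,2}+\tfrac14.\tag{18}$$
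If $\Sigma_k\le\log^{-2}n$, this event has negligible probability.

Suppose instead that $\Sigma_k>\log^{-2}n$. The averages $\hat\mu_{k,2},\dots,\hat\mu_{k,N}$ are independent Gaussians with variance at least $\log^{-2}n$. The check in Step 2 therefore passes with probability at most $(\rho\log n)^{N-2}$.

Condition on Step 1 and on the parameters, with that check passed and (18) satisfied. The check in Step 3 requires the new average of arm $k$ to fall at least $\hat\Delta-3\zeta\ge(1-6\zeta)\hat\Delta$ below its mean. This has probability at most $m^{-\kappa(1-6\zeta)^2}$.

Summing over the two choices of $k$, a wrong commitment has probability at most $s^{-(N-2)/2}m^{-\kappa+o(1)}$. Gaps larger than $\log n$ contribute $o(1)$ to the regret, by a Gaussian tail bound. The regret from wrong commitments is thus at most
$$m^{1-\kappa+o(1)}\,s^{-(N-2)/2}=m^{2(1-\kappa)/N+o(1)}.$$
This completes the proof. ∎

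## Appendix F. Useful Lemmas

**Proof of Lemma 1.** For $b>0$, the time $bW$ is a stopping rule for the Brownian motion $s\mapsto\sqrt b\,B(s/b)$. A change of variables gives
$$G_z(bW)=G_{z/b}(W).\tag{19}$$

*Part 1.* By (19), $\sup_WG_z(W)/\mathbb EW=g/(2z)$. By (1), $2G_1(W)\le\mathbb E\log(1+W)\le\mathbb EW$, so $g\le1$. The constant rule $W=2$ gives $g\ge(\log3-2/3)/2>0.21$.

*Part 2.* For $\nu=0$, feasibility is equivalent to $a\ge1$, so $\psi(0)=1$. Taking $z=1/2$ in (3) gives $(1+g\nu)\mathbb EW\ge1/2$, which is the lower bound.

For $\nu>0$, put $c_\nu=\inf_{z>0}\{z+\nu G_z(1/2)\}$. This is positive, because $G_z(1/2)\ge G_1(1/2)>0$ for $z\le1$. The constant design $W=a=\max\{1/2,1-c_\nu\}$ is feasible, so $\psi(\nu)<1$.

*Part 3.* Any design can be made simple at an arbitrarily small cost. Round $W$ up to a positive multiple of $h$. This preserves feasibility and adds at most $h$ to $\mathbb EW$. The Brownian bridges between grid points are independent of the grid values, so they can be simulated as part of the randomization. Finally, apply the rule to $B$ or $-B$ according to a fair coin. This proves the first assertion.

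For the second, fix $\alpha\in(0,1/4]$ and choose $W$ with $\mathbb EW>0$ and $G_{1/2}(W)\ge(1-\alpha^2)g\,\mathbb EW$. Put
$$\nu_1=\frac1{2g\,\mathbb EW},\qquad\varphi(z)=z+\nu_1G_z(W)-1.$$
The function $\varphi$ is convex, and $\varphi(1/2)\ge-\alpha^2/2$. Part 1 gives $\varphi(z)\le(2z-1)^2/(4z)$, so $\varphi(1/2\pm\alpha)\le4\alpha^2$. For $z\in(0,1]$, extend the secant through $1/2$ and the point $1/2\pm\alpha$ on the opposite side from $z$. Convexity gives
$$\varphi(z)\ge-\frac{\alpha^2}2-\frac{9\alpha}2\Big|z-\frac12\Big|\ge-3\alpha.$$
For $z>1$ we have $\varphi(z)>0$.

Set $b=1/(1-3\alpha)$ and $\nu_0=b\nu_1$. By (19),
$$z+\nu_0G_z(bW)=b\big(1+\varphi(z/b)\big)\ge1.$$
Thus $(0,bW)$ is $\nu_0$-feasible, and $\nu_0\,\mathbb E[bW]=b^2/(2g)$. Take $\alpha$ small, and then make the design simple. ∎

**Lemma 4.** For regular $\beta_0$, running UCB separately for each instance and context has regret $O(N\log^2n)$, uniformly over $\Sigma\in\mathcal S$. The bound also holds if the runs start afresh at stopping times. In the data-poor setting it is uniform over $\beta_0\in\mathcal B$.

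*Proof.* Given the parameters, an arm with gap $\Delta>0$ costs at most $\min\{n\Delta,\ C_0(\Delta+\log n/\Delta)\}$ in one run, by Lemma 5. Each gap is the absolute value of one of the Gaussian variables $x^\top(\beta_{k,j}-\beta_{l,j})$ with $k\ne l$.

These variables have bounded means and variances. By regularity, their means have absolute value at least some $\delta_0>0$. Whatever the variance, their density on $[-\delta_0/2,\delta_0/2]$ is therefore $O(1/\delta_0)$. Integrating the cost gives $O(\log^2n)$ for each instance, context and pair of arms. ∎

## Appendix G. Auxiliary Lemmas

**Lemma 5** (Lattimore and Szepesvári, 2020, Theorem 8.1 and its proof). For multi-armed bandits with unit Gaussian noise there is an anytime policy, called UCB above, with the following property. In $n\ge2$ rounds, the expected number of pulls of an arm with gap $\Delta>0$ is at most $C_0(1+\Delta^{-2}\log n)$, where $C_0$ is universal. For fixed $\Delta$, it is at most $(2+o(1))\Delta^{-2}\log n$.

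**Lemma 6** (Lattimore and Szepesvári, 2020, Lemma 15.1; Garivier et al., 2019). Let $P$ and $P'$ be the trajectory laws of one policy in two environments with the same arrival distribution, unit Gaussian noise, and means $\mu_{k,j}$ and $\mu'_{k,j}$. Let $T_{k,j}$ be the number of pulls of arm $k$ in instance $j$. Then, for every event $E$,
$$\mathrm{KL}(P\|P')=\frac12\sum_{k,j}\mathbb E_P[T_{k,j}]\,(\mu_{k,j}-\mu'_{k,j})^2\ \ge\ P(E)\log\frac1{P'(E)}-\log2.$$
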